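# The Reconstruction Formula for Joint Group Invariant Networks without Spectral Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint group invariant function on the data-parameter domain defines both a neural network and a ridgelet transform. Sonoda, Ishi, Ishikawa and Ikeda showed that the composite of the two is a multiple of the identity, provided that it is bounded and the regular representation is irreducible. Their proof, like those of its extensions, invokes Schur's lemma for Hilbert spaces, which is usually derived from the spectral theorem. In this study, we prove the same theorem directly, in about half a page, from one change of variables, one absolutely convergent series, and the Pythagorean identity. The proof uses no spectrum, functional calculus, operator inequality, or compactness argument. It also covers fully-connected networks and vector-valued joint-equivariant machines.

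## 1. Introduction

A universality theorem is most informative when it tells us which parameters represent a given function. The *ridgelet transform* does so by inverting the network in closed form. Sonoda et al. (2023a) found that this inversion follows from symmetry alone, for any network whose feature map is invariant under a simultaneous group action on data and parameters. In this study, we give a short proof of their theorem from first principles.

The early universality theorems of Cybenko (1989) and Hornik et al. (1989) are existence results. The constructive approach of Funahashi (1989) and Carroll and Dickinson (1989) led to the integral representation of Barron (1993), and then to the ridgelet transform of Murata (1996) and Candès (1998). In wavelet analysis, reconstruction formulas have long been obtained from irreducible representations (Grossmann et al., 1985). The group theoretic method has now been applied to formal deep networks (Sonoda et al., 2023b) and to joint-equivariant machines (Sonoda et al., 2025).

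All three papers of Sonoda et al. proceed in the same way. They check two intertwining relations and then quote Schur's lemma. The analytic content of the theorem lies in this quotation, because in infinite dimensions there may be no eigenvector from which to start Schur's argument. The standard proof uses spectral projections instead (Folland, 2015, Theorem 3.5(a); Libine, 2012, Proposition 95). A lighter and well-known variant uses the continuous functional calculus to produce two nonzero commuting operators with zero product.

We write such a pair down explicitly, as $I+A-Y$ and $I-A-Y$. Here $A$ is self-adjoint and sends a prescribed unit vector $u$ to a nonzero vector orthogonal to $u$, and $Y$ is a contraction. Both operators $I\pm A$ lengthen $u$, so neither equals $Y$. Thus a norm bound on $Y$ replaces all spectral information.

**Remark 1 (Origin of the ideas).** The ingredients are classical. Our two operators are $|A|\pm A$, which underlie Riesz's elementary approach to the spectral theorem (Riesz and Sz.-Nagy, 1955, §108). The equation $Y=\frac12(B+Y^2)$ is a standard device for square roots (ibid., §104). Our series for $Y$ is the binomial series, used for $|t|$ by Lebesgue (1898) and for operators by Reed and Simon (1980, Theorem VI.9). The commutation with the group action is the observation of Sonoda et al. (2023a). Our contribution is the arrangement, in which $u$ is chosen first so that no theory of positive operators is needed. We do not know a reference for this arrangement. None of the results just cited is used in the proof.

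## 2. Preliminaries

We recall the model case, and then prove the only fact about representations that we need.

**Notation.** Hilbert spaces are complex, inner products are linear in the first argument, and $I$ is the identity. We take two facts about bounded operators for granted: adjoints exist, and series with $\sum_n\|Y_n\|<\infty$ converge in norm and may be multiplied term by term.

### 2.1 Integral Representation and Ridgelet Transform

For functions $\sigma,\rho$ on $\mathbb R$, the depth-2 network with parameter distribution $\gamma$ and the ridgelet transform of $f$ are

$$
S_\sigma[\gamma](\boldsymbol x)=\int_{\mathbb R^m\times\mathbb R}\gamma(\boldsymbol a,b)\,\sigma(\boldsymbol a\cdot\boldsymbol x-b)\,\mathrm d\boldsymbol a\,\mathrm db,
\qquad
R_\rho[f](\boldsymbol a,b)=\int_{\mathbb R^m}f(\boldsymbol x)\,\overline{\rho(\boldsymbol a\cdot\boldsymbol x-b)}\,\mathrm d\boldsymbol x .
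$$

A *reconstruction formula* is an identity $S_\sigma\circ R_\rho=cI$. When $c\ne0$, the network with parameter distribution $c^{-1}R_\rho[f]$ represents $f$.

### 2.2 Irreducible Unitary Representation and Its Commutant

A unitary representation $\pi$ of a group $G$ on a Hilbert space $\mathcal H\ne\{0\}$ is *irreducible* if its only closed invariant subspaces are $\{0\}$ and $\mathcal H$. Let $C(\pi)$ denote the set of bounded operators that commute with every $\pi_g$. This is a norm-closed algebra containing $I$. It is closed under adjoints because $\pi_g^*=\pi_{g^{-1}}$.

**Lemma 2.** *If $\pi$ is irreducible, then every nonzero $S\in C(\pi)$ is injective.*

*Proof.* If $Sf=0$, then $S\pi_gf=\pi_gSf=0$. So $\ker S$ is a closed invariant subspace, and it is not $\mathcal H$. ∎

## 3. Main Results

The setting is that of Sonoda et al. (2023a), except that we need no topology on the group. Let $G$ act on a data domain $X$ and a parameter domain $\Xi$, preserving measures $\mathrm dx$ and $\mathrm d\xi$. The regular representation $\pi_g[f](x):=f(g^{-1}\cdot x)$ is then unitary on $L^2(X)$.

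**Definition 3 (Joint Invariant Function).** A measurable function $\phi:X\times\Xi\to\mathbb C$ is *joint $G$-invariant* if $\phi(g\cdot x,g\cdot\xi)=\phi(x,\xi)$ for all $g$, $x$ and $\xi$.

**Definition 4 (Network and Ridgelet Transform).** For joint $G$-invariant functions $\phi$ and $\psi$, set

$$
\mathtt{NN}_\phi[\gamma](x):=\int_\Xi\gamma(\xi)\,\phi(x,\xi)\,\mathrm d\xi,
\qquad
\mathtt R_\psi[f](\xi):=\int_Xf(y)\,\overline{\psi(y,\xi)}\,\mathrm dy .
$$

To allow for transforms defined by continuous extension, we fix a dense $\pi$-invariant subspace $\mathcal D\subset L^2(X)$, which may be all of $L^2(X)$. We call $\mathtt{NN}_\phi\circ\mathtt R_\psi$ *bounded* if, for $f\in\mathcal D$, the iterated integral exists almost everywhere and is given by a bounded operator on $L^2(X)$. We denote that operator by the same symbol.

**Theorem 5 (Reconstruction Formula; Sonoda et al., 2023a).** *Suppose that $(\pi,L^2(X))$ is irreducible, that $\phi$ and $\psi$ are joint $G$-invariant, and that $\mathtt{NN}_\phi\circ\mathtt R_\psi$ is bounded. Then*

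$$
\mathtt{NN}_\phi\circ\mathtt R_\psi[f]=(\!(\phi,\psi)\!)\,f\qquad\text{for every } f\in L^2(X),
$$

*where the constant $(\!(\phi,\psi)\!)\in\mathbb C$ is bilinear in $\phi$ and $\overline\psi$.*

Thus a multiple of $\mathtt R_\psi$ is a right inverse of the network whenever the constant is nonzero. The conjugate in the last clause comes from the definition of $\mathtt R_\psi$.

*Proof.* Write $T:=\mathtt{NN}_\phi\circ\mathtt R_\psi$. Fix a unit vector $u\in\mathcal D$, independently of $\phi$ and $\psi$, and put $(\!(\phi,\psi)\!):=c:=\langle Tu,u\rangle$. This is bilinear in $\phi$ and $\overline\psi$, so it remains to show that $T=cI$.

**Step 1: $T\in C(\pi)$.** For $f\in\mathcal D$, the substitution $(y,\xi)\mapsto(g\cdot y,g\cdot\xi)$ gives

$$
T[\pi_gf](x)=\int_\Xi\phi(x,g\cdot\xi)\int_Xf(y)\,\overline{\psi(g\cdot y,g\cdot\xi)}\,\mathrm dy\,\mathrm d\xi=T[f](g^{-1}\cdot x),
\tag{1}
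$$

since $\phi(x,g\cdot\xi)=\phi(g^{-1}\cdot x,\xi)$ and $\psi(g\cdot y,g\cdot\xi)=\psi(y,\xi)$. By density, $T\pi_g=\pi_gT$.

**Step 2: The operator $A$.** Suppose that $E:=T-cI\neq0$. Then one of $E+E^*$ and $i(E-E^*)$ is nonzero. Dividing it by its norm, we obtain $A\in C(\pi)$ with

$$
A=A^*,\qquad\|A\|=1,\qquad\langle Au,u\rangle=0 .
$$

Moreover $\|I-A^2\|\le1$, because $\|f-A^2f\|^2=\|f\|^2-2\|Af\|^2+\|A^2f\|^2\le\|f\|^2$.

**Step 3: The contraction $Y$.** Define polynomials in $A$ by

$$
Y_1:=\tfrac12(I-A^2),\qquad Y_n:=\tfrac12\sum_{j=1}^{n-1}Y_jY_{n-j}\quad(n\ge2).
$$

The sums $s_N:=\sum_{n\le N}\|Y_n\|$ satisfy $s_1\le\frac12$ and $s_{N+1}\le\frac12+\frac12s_N^2$, so $s_N\le1$ by induction. Hence $Y:=\sum_nY_n$ converges absolutely, lies in $C(\pi)$, commutes with $A$, and has $\|Y\|\le1$. Summing the recursion over $n$ gives $2Y=I-A^2+Y^2$, that is,

$$
(I+A-Y)(I-A-Y)=0 .
\tag{2}
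$$

**Step 4: The contradiction.** Lemma 2 gives $Au\ne0$. Since $Au\perp u$,

$$
\|(I\pm A)u\|^2=1+\|Au\|^2>1\ge\|Yu\|^2 .
$$

So both factors in (2) are nonzero elements of $C(\pi)$. By Lemma 2 both are injective, and their product cannot be zero. Therefore $T=cI$. ∎

**Remark 6 (Weak integrals).** One may instead define the composite by $\langle Tf,h\rangle=\int_\Xi\mathtt R_\psi[f]\,\overline{\mathtt R_\phi[h]}\,\mathrm d\xi$ for $f,h\in\mathcal D$. The same substitution then gives $\langle T\pi_gf,\pi_gh\rangle=\langle Tf,h\rangle$, so again $T\in C(\pi)$. The rest of the proof is unchanged.

## 4. Examples

Steps 2–4 apply to any bounded operator that commutes with an irreducible unitary representation. To treat a new architecture, only the substitution (1) has to be repeated.

### 4.1 Fully-Connected Network

**Example 1.** Let $g=(L,\boldsymbol t)\in GL(m)\ltimes\mathbb R^m$ act on data and parameters by

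$$
g\cdot\boldsymbol x=L\boldsymbol x+\boldsymbol t,\qquad
g\cdot(\boldsymbol a,b)=(L^{-\top}\boldsymbol a,\ b+\boldsymbol t\cdot L^{-\top}\boldsymbol a).
$$

Then $\boldsymbol a\cdot\boldsymbol x-b$ is joint invariant. Neither Lebesgue measure is invariant, but the two Jacobians are $|\det L|$ and $|\det L|^{-1}$, and they cancel in (1). Hence $S_\sigma\circ R_\rho$ commutes with the unitary representation $f\mapsto|\det L|^{-1/2}f(g^{-1}\cdot\bullet)$ on $L^2(\mathbb R^m)$. This representation is irreducible (see Sonoda et al., 2025, Section 2.2). So $S_\sigma\circ R_\rho$ is a multiple of the identity whenever it is bounded.

### 4.2 Joint-Equivariant Machine

**Example 2.** Following Sonoda et al. (2025), let $\upsilon$ be a unitary representation of $G$ on a separable Hilbert space $V$. Let $\phi,\psi:X\times\Xi\to V$ satisfy $\phi(g\cdot x,g\cdot\xi)=\upsilon_g\phi(x,\xi)$, and likewise for $\psi$. On $L^2(X;V)$, put

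$$
\pi_g[f](x)=\upsilon_gf(g^{-1}\cdot x),\qquad
T[f](x)=\int_\Xi\phi(x,\xi)\int_X\langle f(y),\psi(y,\xi)\rangle_V\,\mathrm dy\,\mathrm d\xi .
$$

After the substitution in (1), the two factors $\upsilon_g$ in the inner product cancel, and $\phi(x,g\cdot\xi)=\upsilon_g\phi(g^{-1}\cdot x,\xi)$. Hence $T\pi_g=\pi_gT$. If $T$ is bounded and $\pi$ is irreducible, then $T$ is a multiple of the identity, which is the reconstruction formula of that paper.

### 4.3 A Reducible Case

The last example shows what the construction produces when reconstruction fails.

**Example 3.** Let $G=X=\Xi=\mathbb Z$, with translations and counting measure. Let $\psi$ be the indicator of $x=\xi$, and let $\phi$ be half the indicator of $|x-\xi|=1$. Then $T[f](x)=\frac12\bigl(f(x-1)+f(x+1)\bigr)$. Taking $u=\delta_0$ gives $c=0$ and $A=T$.

On the Fourier side, $A$ is multiplication by $\cos\theta$ and $Y$ is multiplication by $1-|\cos\theta|$. The factors in (2) are $2\,\mathrm{ReLU}(\cos\theta)$ and $2\,\mathrm{ReLU}(-\cos\theta)$. Their kernels are nonzero proper invariant subspaces of $\ell^2(\mathbb Z)$.

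## 5. Discussion

We proved the reconstruction formula under the original hypotheses, with no appeal to Schur's lemma or to the theory behind it. The table compares the available routes by what must be established before each can be applied.

| Route | Prerequisites |
|---|---|
| Spectral projections, as quoted by Sonoda et al. | The spectral theorem, and the commutation of spectral projections with the commutant |
| Continuous functional calculus (see van Neerven, 2021, Section 8.2) | The spectrum, the spectral mapping theorem, the norm identity for polynomials in $A$, and Weierstrass approximation |
| Riesz's positive and negative parts | The order on self-adjoint operators, and the existence and commutation properties of positive square roots |
| This study | Adjoints, and products of absolutely convergent series |

The first route also passes through a second representation on $L^2(\Xi)$ and two intertwining relations, which the single identity (1) replaces.

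Some argument about the commutant is unavoidable, because Theorem 5 contains Schur's lemma for permutation representations. Indeed, let $X=\Xi$ be countable with counting measure, and let $S\in C(\pi)$. The functions $\psi(x,\xi)=\delta_\xi(x)$ and $\phi(x,\xi)=S[\delta_\xi](x)$ are joint invariant, and $\mathtt{NN}_\phi\circ\mathtt R_\psi=S$. Steps 2–4 supply that argument in full.

Boundedness, irreducibility, and the nonvanishing of the constant must still be checked for each architecture, as in the original theorem. Once the first two are known, the third can be tested on a single function, since $(\!(\phi,\psi)\!)=\langle\mathtt{NN}_\phi\circ\mathtt R_\psi[u],u\rangle$ for every unit vector $u$.
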